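# Price-protected Entry in Random Order Selects the Buyer-optimal Outcome in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When consumers choose their own market segments, the buyer-optimal outcome is one equilibrium outcome among many. We show that one admission rule selects it in large markets. Consumers with verifiable valuations arrive in random order, and each may join any segment in which she would buy without changing the monopolist's price. The rule uses no information about the value distribution. For every population of $N$ consumers with $K$ possible valuations in $(0,1]$, the equilibrium is unique, everyone buys, and expected consumer surplus per capita is within $O(K\sqrt{\ln K/N})$ of the Bergemann–Brooks–Morris optimum. For i.i.d. draws from a finite set, the segmentation converges almost surely to an explicit strategy-proof segmentation. For i.i.d. draws from any distribution on $(0,1]$, expected welfare still converges to the buyer optimum, provided that the first arrivals open a suitably growing number of segments.

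## 1 Introduction

Market segmentation can remove the deadweight loss of monopoly and give the whole gain to consumers (Bergemann, Brooks and Morris, 2015). The segmentations that do so are finely tuned to demand, and it is unclear how they would come about. Kuang, Li, Liu and Yu (2026) let consumers choose their segments. With finitely many valuations, they show that every *strategy-proof* segmentation holds the producer to the uniform monopoly profit. Consumer surplus, however, can lie anywhere between the uniform monopoly level and the buyer optimum. *Can self-interested consumers reach the buyer optimum when nobody knows the demand curve and nobody coordinates them?*

We show that they can. Consumers choose segments one at a time, in random order, and a segment turns away any entrant who would raise its price. We call this rule *price-protected entry*. Later arrivals cannot affect what a consumer pays, so she joins the cheapest segment that admits her. Every segment's price is exactly optimal for the producer at every date.

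Our main result concerns an arbitrary population with finitely many possible valuations. Everyone buys, and expected profit per capita exceeds the uniform monopoly profit by at most $O(K\sqrt{\ln K/N})$. Consumers receive the rest of the surplus. The order $N^{-1/2}$ cannot be improved.

The proof compares the producer with a seller who must quote a price before learning anything about the current consumer. We construct such a seller who, on *every* sequence of valuations, earns almost as much as the discriminating producer. Under random arrival, this seller cannot do much better than the uniform monopolist.

Three further results complete the picture. First, for i.i.d. draws from a finite set, we find the limiting segmentation in closed form and show that it is strategy-proof. Second, without the admission rule, myopic entry with value-independent tie-breaking still caps profit, but it can lead to either end of the range of consumer surplus. Third, we treat i.i.d. draws from an arbitrary distribution on $(0,1]$. Kuang et al. leave continuous valuations open, because their argument rests on discrete price jumps. We show that expected welfare converges to the buyer optimum, uniformly over distributions, when the first $n$ arrivals open the segments and $\ln^2N\ll n\ll\sqrt{N/\ln N}$.

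Two strands of literature are closest. The first asks which segmentations consumers themselves sustain. Besides Kuang et al., it includes Haghpanah and Siegel (2022), whose stable segmentations are efficient but need not maximize consumer surplus. Their saturation condition is a static relative of our admission rule. Ali, Lewis and Vasserman (2023) study voluntary disclosure. Ali, Kleiner and Zhang (2026) show that disclosure equilibria with rich evidence approximate the whole surplus triangle, and that a refinement selects its efficient frontier. These theories allow many outcomes, whereas our game has one. Our two ingredients are familiar separately: incumbents' consent to entry defines individual stability in hedonic games (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002), and choice in random order is random serial dictatorship (Abdulkadiroğlu and Sönmez, 1998).

The second strand studies information design with an unknown distribution. In Cummings et al. (2020), Zu, Iyer and Xu (2021), and Fainmesser et al. (2026), a designer learns the environment and adapts the signal. Jain and Perchet (2026) discipline a forward-looking sender by a test on the realized history. In our model nobody estimates demand or maximizes total consumer surplus, and learning appears only in the proof. There we use the standard analysis of regularized learning (Cesa-Bianchi and Lugosi, 2006), a shifted entropy of the kind used by Buchbinder, Chen and Naor (2014), and one learner per segment, in the spirit of Blum and Mansour (2007). The new step is to bias the learners toward high prices, so that only one of them can make a sale at any date.

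Section 2 sets up the game, and Section 3 proves the main result. Section 4 contains the three further results. The longer calculations are in the Appendix.

## 2 Model

A monopolist with zero marginal cost faces $N$ consumers with unit demand. Valuations lie in $V=\{v_1,\dots,v_K\}$, where $K\ge2$ and $0<v_1<\dots<v_K=1$. The population is otherwise arbitrary. A *market* $X$ is a finite multiset of valuations, and $X+\theta$ denotes $X$ with one more consumer of valuation $\theta$. The revenue from price $q$ is
$$R_X(q)=q\cdot\#\{\theta\in X:\theta\ge q\}.$$

**Producer's Strategy.** In each nonempty market the producer charges $\phi(X)$, the lowest maximizer of $R_X$. This is the pricing rule used in the constructions of Kuang et al.

**Admission.** There are $K$ segments $X_1,\dots,X_K$, initially empty. Segment $i$ has the protected price $p_i=v_i$.

**Definition 1.** Segment $i$ *admits* valuation $\theta$ if $\theta\ge p_i$ and $\phi(X_i+\theta)=p_i$.

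Thus $p_i$ is always optimal in $X_i$, and all members have valuations of at least $p_i$. Call a price $q>p_i$ *blocking* in segment $i$ if
$$R_{X_i}(q)+q>R_{X_i}(p_i)+p_i. \tag{1}$$
Then the segment admits $\theta\ge p_i$ if and only if $(p_i,\theta]$ contains no blocking price. The admitted valuations therefore form an interval that starts at, and contains, $p_i$.

**Timeline.**

1. The consumers are placed in uniformly random order. Write $\theta_t$ for the valuation of the $t$-th.
2. At date $t=1,\dots,N$, consumer $t$ sees which segments admit her and joins one of them.
3. The producer prices each segment. Each consumer buys if her valuation is at least her price.

**Payoffs.** A buyer receives her valuation minus her price. Let $\pi$ and $u$ be producer and consumer surplus per capita. Let $\overline w$ be the average valuation, $\pi^*$ the uniform monopoly profit per capita, and $v^*$ any optimal uniform price. Every optimally priced segmentation of the population has $\pi\ge\pi^*$, because the producer could charge $v^*$ everywhere. Hence $u\le\overline w-\pi^*$, and we call $(\pi^*,\overline w-\pi^*)$ the *buyer-optimal outcome*.

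**Solution Concept.** In an *equilibrium*, each consumer chooses optimally after every history. Her beliefs about other consumers will play no role.

## 3 The Main Result and the Proof

For a positive integer $n$, define
$$\varepsilon_n=\sqrt{\frac{n(K+1)\ln(K+1)}{N}}.$$

**Theorem 1.** *For every population with valuations in $V$, price-protected entry has a unique equilibrium, in which each consumer joins the cheapest segment that admits her. Everyone buys, and, in expectation over the arrival order,*
$$\pi^*\le\mathbb E\pi\le\pi^*+3\varepsilon_K,\qquad \mathbb Eu\ge\overline w-\pi^*-3\varepsilon_K .$$
*The total loss of those consumers who are worse off than under uniform monopoly, divided by $N$, has expectation at most $3\varepsilon_K$.*

Two types convey part of the intuition. Let the valuations be $1/2$ and $1$, with high types in the majority. The cheap segment keeps its price as long as its high types do not outnumber its low types. Each low type therefore creates one vacancy, which a high type soon fills. The cheap segment stays nearly balanced, so the producer would earn almost as much there by charging $1$. His profit is close to the uniform monopoly profit.

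With more types, filling vacancies is not enough. Take equal numbers of consumers with valuations $1/3$, $2/3$ and $1$, arriving in increasing order. The first two types fill the cheapest segment, and the third pays its full valuation. No vacancy remains, yet consumers receive only half of the optimal surplus. This is the segmentation in Example 4 of Haghpanah and Siegel (2022). In decreasing order, the outcome is perfect price discrimination. The proof must therefore use the randomness of the order.

### Proof for Uniqueness and Efficiency

A consumer with valuation $v_k$ is always admitted to segment $k$. If she joins segment $i$, she pays $v_i$ whatever happens later. Prices differ across segments, so the cheapest admitting segment is her unique best choice. Everyone buys, which gives $\pi+u=\overline w$.

A consumer who pays $v_i$ loses $(v_i-v^*)^+$ relative to uniform monopoly. The total loss is
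$$\sum_{i:\,v_i>v^*}\big(R_{X_i}(v_i)-R_{X_i}(v^*)\big)\le\sum_i\big(R_{X_i}(v_i)-R_{X_i}(v^*)\big)=N(\pi-\pi^*),$$
since every term is nonnegative. It remains to show that $\mathbb E\pi\le\pi^*+3\varepsilon_K$.

### Proof for the Profit Bound

At any history, define the *trigger price* of segment $i$ by $\beta_i=\phi(X_i+1)$. This is the price that would result if a consumer with the top valuation entered.

**Lemma 1.** *At every history, $R_{X_i}(\beta_i)\ge\max_qR_{X_i}(q)-1$. A consumer with valuation $\theta\ge\beta_i$ joins segment $i$ only if a consumer with valuation $1$ would join segment $i$ at that history.*

*Proof.* The price $\beta_i$ is the lowest maximizer of $R_{X_i}(q)+q$ on $(0,1]$, which gives the first claim. On this interval $R_{X_i+\theta}\le R_{X_i+1}$, with equality at prices up to $\theta$. Hence
$$\theta\ge\beta_i\quad\Longrightarrow\quad\phi(X_i+\theta)=\beta_i. \tag{2}$$

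Suppose a consumer with $\theta\ge\beta_i$ joins segment $i$. By (2), that segment is available at the same price $\beta_i$ to her and to a consumer with valuation $1$. Let $i^*$ be the latter's choice. Then $\beta_{i^*}\le\beta_i\le\theta$. By (2) again, segment $i^*$ is also available to both consumers at a common price. The two consumers rank these two options in the same way, so $i=i^*$. ∎

Next we need a way to learn the best price in a segment without ever using a price below a nearly optimal one. Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $L=\ln(K+1)$.

**Lemma 2.** *For every $\tau>0$ there is a map $\mu:\mathbb R^K\to\Delta$ with the following properties.*

*(a) If $k<l$ and $r_l\ge r_k-1$, then $\mu_k(r)=0$.*

*(b) If $r^0=0$ and $r^j=r^{j-1}+g^j$ with $g^j\in[0,1]^K$ for $j=1,\dots,m$, then*
$$\max_k r^m_k\le\sum_{j=1}^m\langle\mu(r^{j-1}),g^j\rangle+(K+1)\tau L+K+\frac m{4\tau}.$$

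The proof is in Appendix A. Together, the two lemmas give an inequality that holds for every arrival order.

**Proposition 1.** *There are lotteries $\nu_1,\dots,\nu_N$ over $V$, with $\nu_t$ a function of $\theta_1,\dots,\theta_{t-1}$ only, such that for every sequence of valuations*
$$\pi\le\frac1N\sum_{t=1}^N\mathbb E_{q\sim\nu_t}\big[q\,\mathbb I\{\theta_t\ge q\}\big]+2\varepsilon_K .$$

*Proof.* Write $n$ for the number of segments, so that here $n=K$. Attach to segment $i$ a fictitious seller with score vector $r_i=(R_{X_i}(v_k))_{k=1}^K$. When a consumer with valuation $\theta$ joins the segment, $r_i$ increases by $g=(v_k\mathbb I\{\theta\ge v_k\})_{k=1}^K$. Credit this seller with $\langle\mu(r_i),g\rangle$, using the score before entry.

At the end, $N\pi=\sum_i\max_k r_{ik}$. Apply Lemma 2(b) to each segment with $\tau=\sqrt{N/(4n(K+1)L)}$ and sum. This gives
$$\pi\le\frac{\text{total credit}}N+\varepsilon_n+\frac{nK}N .$$
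Since $nK/N\le\varepsilon_n^2$ and $\pi\le1$, it follows that
$$\pi\le\frac{\text{total credit}}N+2\varepsilon_n. \tag{3}$$

Now fix a date $t$. Let $i^*$ be the segment that a consumer with valuation $1$ would join, and set $\nu_t=\mu(r_{i^*})$. This lottery depends only on the past.

Suppose consumer $t$ joins segment $i$. By the first claim of Lemma 1 and Lemma 2(a), the lottery $\mu(r_i)$ puts no weight below $\beta_i$. If $\theta_t<\beta_i$, the credit is therefore zero. If $\theta_t\ge\beta_i$, then $i=i^*$ by Lemma 1. In both cases the credit is at most the revenue of $\nu_t$ from $\theta_t$. ∎

Finally we use the random order. Given the past, $\theta_t$ is uniform among the $m=N-t+1$ remaining consumers. Let $\delta_k$ be the share of these consumers with valuation at least $v_k$, minus the corresponding share in the population. The conditional expected revenue of $\nu_t$ is at most $\pi^*+\max_k|\delta_k|$.

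The remaining consumers are a uniform sample without replacement, so $\mathbb E\delta_k^2\le1/(4m)$ and $\mathbb E\max_k|\delta_k|\le\sqrt{K/(4m)}$. Therefore
$$\mathbb E\pi\le\pi^*+\frac1N\sum_{m=1}^N\sqrt{\frac K{4m}}+2\varepsilon_K\le\pi^*+\sqrt{\frac KN}+2\varepsilon_K\le\pi^*+3\varepsilon_K .$$
This proves Theorem 1. ∎

**Remark 1.** The order $N^{-1/2}$ is optimal among all procedures that serve every consumer, place her irrevocably on arrival, and keep each segment's price fixed and optimal at every date. Take $N/2$ consumers each with valuations $1/2$ and $1$, so that $\pi^*=1/2$. In segments priced at $1/2$, high types can never outnumber low types. The number of consumers who pay $1$ is thus at least the excess of high over low types among the first $N/2$ arrivals. The positive part of this excess has expectation of order $\sqrt N$.

## 4 Discussions

### 4.1 The Selected Segmentation

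Many segmentations are buyer-optimal. To see which one emerges, let $\theta_1,\theta_2,\dots$ be i.i.d. with $\Pr(\theta_t=v_k)=f_k>0$.

Plot demand against the reciprocal of price. That is, set $s_k=1/v_k$ and $G_k=\sum_{j\ge k}f_j$, with $s_{K+1}=G_{K+1}=0$. Let $\psi_k$ be the slope on $[s_{k+1},s_k]$ of the least concave majorant of the points $(s_k,G_k)$. Setting $\psi_0=0$, we have
$$0=\psi_0<\psi_1\le\dots\le\psi_K=\max_kv_kG_k .$$

**Theorem 2.** *Under price-protected entry with these i.i.d. draws, the share of all consumers who have valuation $v_k$ and belong to segment $i\le k$ converges almost surely to*
$$f_k\,\frac{\psi_i-\psi_{i-1}}{\psi_k}.$$
*The limit is a buyer-optimal segmentation of $f$, and it is strategy-proof in the sense of Kuang et al.*

The proof is in Appendix B. In the limit, a consumer with valuation $v_k$ pays at most $v_i$ with probability $\psi_i/\psi_k$, for $i\le k$. Lower valuations thus pay stochastically lower prices, and nobody pays more than the lowest optimal uniform price. Strategy-proofness means that, in the continuum limit, the admission rule could be lifted and no consumer would gain by moving.

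For equally likely valuations $1/3$, $2/3$ and $1$, the limit has two segments. The first contains all of the lowest type and half of each other type. The second contains everyone else and has price $2/3$.

### 4.2 Comparison with Free Entry

We now drop the admission rule. Under *myopic free entry* there are $n$ initially empty segments, and consumer $t$ joins one that minimizes $\phi(X_i+\theta_t)$. Ties are broken by a ranking of the segments that may depend on the history but not on $\theta_t$. The producer prices the final segments. Later arrivals can now change a consumer's price, so this is a behavioral rule and not an equilibrium.

**Proposition 2.** *Under myopic free entry in random order, $\pi^*\le\mathbb E\pi\le\pi^*+3\varepsilon_n$ for every population with valuations in $V$.*

*Proof.* The proof of Lemma 1 applies with every segment available and the common ranking used for ties. The rest of the proof of the profit bound depends on behavior only through Lemma 1, and (3) was derived for general $n$. ∎

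One round of myopic choices is therefore enough for the profit neutrality that Kuang et al. find in equilibrium. It does not determine consumer surplus.

**Example 1.** Let $n=2$, and let valuations be i.i.d., equal to $1/2$ with probability $1/3$ and to $1$ otherwise. Consumer surplus is $0$ under uniform monopoly and $1/6$ at the buyer optimum. Let $D_i$ be the number of low types minus the number of high types in segment $i$. A nonempty segment has price $1/2$ exactly when $D_i\ge0$. Almost surely, $(D_1+D_2)/t\to-1/3$.

Suppose ties favor the larger $D_i$. Then every consumer joins a segment with the largest $D_i$. The gap $|D_1-D_2|$ is a reflected random walk with negative drift, so it is $o(t)$. Both prices are eventually $1$, and $u\to0$.

Suppose instead that ties favor the smaller $D_i$. A high type enters the segment with strictly larger $D_i$ only if $D_i\ge1$, so $\max_iD_i\ge0$ at all dates. Eventually one fixed segment has $D_i\le-2$ forever, and all low types join the other. There $D_i$ is a random walk with negative drift and a barrier at zero, so it is $o(t)$. That segment holds about $t/3$ high types at price $1/2$, and $u\to1/6$.

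### 4.3 Continuous Valuations

Let valuations be i.i.d. from any distribution $F$ on $(0,1]$, and let the producer choose among all real prices. Write $\pi^*_F=\max_q qF([q,1])$ and $\overline w_F=\mathbb E\theta_t$.

An optimal price must equal some member's valuation, so protected prices can no longer be listed in advance. Under *seeded price-protected entry*, each of the first $n$ consumers is placed in her own segment, and her valuation becomes its protected price. Each later consumer joins the cheapest segment that admits her according to Definition 1, with ties broken in a fixed order. If no segment admits her, she does not buy.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every distribution $F$ on $(0,1]$ and all $2\le n\le N$.*

*(i) Under seeded price-protected entry, and also under myopic free entry, with $n$ segments,*
$$\mathbb E\pi\le\pi_F^*+C\Big(\frac{n^2\ln N}N\Big)^{1/3}.$$

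*(ii) Under seeded price-protected entry,*
$$\mathbb E(\pi+u)\ge\overline w_F-\frac{C\ln N}{\sqrt n}\qquad\text{and}\qquad\mathbb E\pi\ge\pi^*_F-\frac{C\ln N}{\sqrt n}.$$

*Consequently, if $n/\ln^2N\to\infty$ and $n^2\ln N/N\to0$, seeded price-protected entry gives $(\mathbb E\pi,\mathbb Eu)\to(\pi_F^*,\overline w_F-\pi^*_F)$, uniformly in $F$.*

The proof is in Appendix C. The distribution needs no density or regularity, and every segment's price is exactly optimal among real prices at every date. The choice $n=\lceil N^{1/3}\rceil$ works for all distributions at once.

## 5 Concluding Remarks

The buyer optimum can be reached without computing it. When consumers choose in random order, their search for low prices removes the producer's gain from segmentation. Protecting incumbents from price-raising entry then keeps low-value consumers in the market.

The results have limits. The admission test must see how an entrant would affect the optimal price, so consumers must be unable to understate their valuations. They have no reason to overstate them, because a segment admits an interval of valuations starting at its price. Consumers also move once and do not choose when to arrive. At finite $N$, the outcome need not be immune to unrestricted switching: we prove strategy-proofness only for the limit in Theorem 2. Finally, we do not know whether the conclusion of Theorem 3 holds when every rejected consumer may open a new segment.

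## A Proof of Lemma 2

For $\nu\in\Delta$, let
$$H(\nu)=\sum_k\Big(\nu_k+\frac1K\Big)\ln(1+K\nu_k).$$
Then $0\le H\le2L$ and $\partial_kH=1+\ln(1+K\nu_k)$. By the Cauchy–Schwarz inequality,
$$z^\top\nabla^2H(\nu)\,z=\sum_k\frac{z_k^2}{\nu_k+1/K}\ge\frac12\|z\|_1^2. \tag{4}$$
Set $h_k=(k-1)(\tau L+1)$ and
$$\Phi(r)=\max_{\nu\in\Delta}\big\{\langle\nu,r+h\rangle-\tau H(\nu)\big\}.$$
Let $\mu=\mu(r)$ be the unique maximizer.

(a) Suppose $k<l$, $r_l\ge r_k-1$ and $\mu_k>0$. Moving weight from $k$ to $l$ changes the objective at the rate
$$(r_l-r_k)+(h_l-h_k)-\tau\ln\frac{1+K\mu_l}{1+K\mu_k}>-1+(\tau L+1)-\tau L=0.$$
This contradicts optimality.

(b) By the first-order condition and (4), the objective at any $\nu\in\Delta$ is at most $\Phi(r)-\frac\tau4\|\nu-\mu\|_1^2$. For $g\in[0,1]^K$ we have $\langle\nu-\mu,g\rangle\le\frac12\|\nu-\mu\|_1$. Hence
$$\Phi(r+g)\le\Phi(r)+\langle\mu,g\rangle+\max_{x\ge0}\Big(\frac x2-\frac{\tau x^2}4\Big)=\Phi(r)+\langle\mu,g\rangle+\frac1{4\tau}.$$
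Sum over the $m$ steps, and use $\Phi(0)\le(K-1)(\tau L+1)$ and $\Phi(r^m)\ge\max_kr^m_k-2\tau L$. ∎

## B Proof of Theorem 2

**Blocks.** Call $k$ a *break* if $\psi_k>\psi_{k-1}$. The breaks divide $\{1,\dots,K\}$ into *blocks* $\{c,\dots,c'-1\}$ on which $\psi$ is constant. The majorant touches the points with indices $c$ and $c'$ and is linear between them. Thus, for $c\le k\le c'$,
$$G_c-G_k\ge\psi_c(s_c-s_k),\qquad G_k-G_{c'}\le\psi_c(s_k-s_{c'}). \tag{5}$$

**Slack.** After $t$ arrivals, let $x_{ik}$ be the number of consumers with valuation $v_k$ in segment $i$, and let $\lambda_i=R_{X_i}(v_i)$. For $i\le k\le K+1$ define
$$S_{ik}=\lambda_is_k-\sum_{j\ge k}x_{ij}.$$
Optimality of $v_i$ gives $S_{ik}\ge0$, and $S_{ii}=S_{i,K+1}=0$.

Segment $i$ admits exactly the valuations $v_i,\dots,v_{b_i-1}$, for some $b_i\in\{i+1,\dots,K+1\}$. If $b_i=k\le K$, then $v_k$ is blocking, and (1) gives $S_{ik}<1$. Put $B_i=\max_{j<i}b_j$, with $B_1=0$. A consumer with valuation $v_k$, where $k\ge i$, joins segment $i$ exactly when
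$$B_i\le k<b_i. \tag{6}$$

Let $a_{ik}$ count the dates up to $t$ at which (6) holds just before the arrival. Then $x_{ik}-f_ka_{ik}$ is a martingale with bounded increments, so almost surely $x_{ik}=f_ka_{ik}+o(t)$. Fix a sample path on which this holds for all $i\le k$. An $o(t)$ estimate automatically holds uniformly over all dates up to $t$.

We show by induction on $i$ that
$$\psi_ka_{ik}=\lambda_i+o(t)\qquad\text{for all }k\ge i. \tag{7}$$
Assume (7) for all cheaper segments. If $k\ge i$ is not a break, the number of dates with $B_i=k$ is
$$\sum_{j<i}(a_{j,k-1}-a_{jk})=o(t). \tag{8}$$

**Case 1: $i$ is not a break.** Then $i\ge2$ and $B_i\ge i$, so (6) and (8) give $a_{ii}=o(t)$. From $S_{i,i+1}\ge S_{ii}$ we get $\lambda_i(s_i-s_{i+1})\le x_{ii}=o(t)$. The segment therefore has $o(t)$ members, every $a_{ik}$ is $o(t)$, and (7) holds.

**Case 2: $i$ is a break.** Write $y_k=\psi_ka_{ik}$. For $k>i$, condition (6) holds for $k$ but not for $k-1$ only when $B_i=k$. By (8), $a_{ik}$ is therefore nonincreasing in $k$ within each block, up to $o(t)$.

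Consider any moment up to $t$ at which $S_{ik}\le1$. If $k>i$, let $c\ge i$ be the first index in the block of $k-1$. By this monotonicity and (5),
$$-1\le S_{ic}-S_{ik}=\lambda_i(s_c-s_k)-\sum_{j=c}^{k-1}x_{ij}\le(\lambda_i-y_{k-1})(s_c-s_k)+o(t).$$
If $k\le K$, let $c'$ be the first index after the block of $k$. In the same way,
$$1\ge S_{ik}-S_{ic'}=\lambda_i(s_k-s_{c'})-\sum_{j=k}^{c'-1}x_{ij}\ge(\lambda_i-y_k)(s_k-s_{c'})-o(t).$$
So, whenever $S_{ik}\le1$,
$$y_{k-1}\le\lambda_i+o(t)\ \text{ if }k>i,\qquad y_k\ge\lambda_i-o(t)\ \text{ if }k\le K. \tag{9}$$

Fix $k$ with $i<k\le K$. By (6) and $\psi_k\ge\psi_{k-1}$, the difference $y_k-y_{k-1}$ can fall only at a date with $b_i=k$, and then only by a bounded amount. If there is no such date up to $t$, the difference is nonnegative. Otherwise $S_{ik}<1$ just before the last such date, and (9) applies there. In both cases $y_{k-1}\le y_k+o(t)$ at date $t$.

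Moreover, (9) always applies to $k=i$ and to $k=K+1$. Hence, up to $o(t)$,
$$\lambda_i\le y_i\le y_{i+1}\le\dots\le y_K\le\lambda_i,$$
which proves (7).

**The limit.** Since $\sum_{i\le k}a_{ik}=t$, (7) gives $\sum_{i\le k}\lambda_i=\psi_kt+o(t)$. Thus $\lambda_i/t\to\psi_i-\psi_{i-1}$, and the stated shares follow. In the limit $v_i$ remains optimal in segment $i$, everyone buys, and profit is $\psi_K=\max_kv_kG_k$. The limit is therefore buyer-optimal.

Lemma 3 of Kuang et al. states that a segmentation priced at the lowest optimal prices is strategy-proof under the following condition. Whenever market $i$ is cheaper than market $j$, every valuation in $(p_i,p_j]$ with positive mass in market $j$ is an optimal price in market $i$.

In our limit, the nonempty markets are indexed by the breaks, and the only such valuation is $v_j$. Summing over whole blocks, where (5) holds with equality, gives $\sum_{k\ge j}f_k/\psi_k=s_j$ for every break $j$. Price $v_j$ thus earns $\psi_i-\psi_{i-1}$ in market $i$, which is the optimal revenue. ∎

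## C Proof of Theorem 3

The proof of Lemma 1 does not use the finiteness of $V$. It holds under myopic free entry, and under seeded entry at all dates after $n$.

### Part (i)

Fix a positive integer $M$. Mark the points $j/M$ and the $j/M$-quantiles of $F$, for $j=1,\dots,M$. The marked points and the open intervals between them partition $(0,1]$ into cells $J_1<\dots<J_K$, with $2\le K\le4M$. Each cell is either a single point or has both length and $F$-mass at most $1/M$. Let $q_k=\inf J_k$.

Give segment $i$ the scores $r_{ik}=\sup_{q\in J_k}R_{X_i}(q)$, and assign credit as in Proposition 1. When $\theta$ joins, $r_{ik}$ increases by some $g_k\in[0,1]$. We have $g_k=0$ if $\theta$ lies in a cell below $J_k$, and in all cases
$$g_k\le q_k\mathbb I\{\theta\ge q_k\}+1/M.$$
The largest score of a segment is its optimal revenue, so (3) holds.

Consider a date at which the consumer is not a seed, and suppose she joins segment $i$. By Lemmas 1 and 2(a), $\mu(r_i)$ puts no weight on cells below the cell of $\beta_i$. The credit can therefore be positive in only two cases.

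1. She has $\theta_t\ge\beta_i$. Then $i$ is the segment $i^*$ that valuation $1$ would join, which is determined by the past. The credit is at most $\sum_k\mu_k(r_{i^*})q_k\mathbb I\{\theta_t\ge q_k\}+1/M$. Given the past, this bound has expectation at most $\pi^*_F+1/M$.
2. She has $\theta_t<\beta_i$, and both lie in the same cell. This cell is not a single point. There are at most $n$ such cells, all determined by the past, so this case has probability at most $n/M$.

The seeds contribute credit at most $n$. By (3),
$$\mathbb E\pi\le\pi_F^*+\frac{n+1}M+\frac nN+2\sqrt{\frac{n(4M+1)\ln(4M+1)}N}.$$
Taking $M=\lceil(nN/\ln N)^{1/3}\rceil$ proves (i).

### Part (ii)

Let $\Lambda$ be the total valuation of the excluded consumers, divided by $N$. Then $\mathbb E(\pi+u)=\overline w_F-\mathbb E\Lambda$. The excluded consumers contribute at most $N\Lambda$ to the revenue of any uniform price, so $\mathbb E\pi\ge\pi_F^*-\mathbb E\Lambda$. It suffices to prove $\mathbb E\Lambda=O(\ln N/\sqrt n)$.

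**Step 1: most prices have enough demand just above them.** Fix $c>0$. Let $B$ be the union of all open intervals $I\subset(0,3)$ with $F(I)<c|I|$. Any compact subset of $B$ is covered by finitely many of these intervals. In a minimal subcover no point lies in more than two of them, so their total length is at most $6$. Hence $F(B)\le6c$.

If $p\in(0,1]\setminus B$, then
$$F([p,p+\ell])\ge c\ell\qquad\text{for all }\ell\in(0,1], \tag{10}$$
since otherwise a slightly larger open interval would put $p$ in $B$.

**Step 2: a segment that is often exposed must be large.** Condition on the seeds. Label the segments so that $p_1\le\dots\le p_n$, with equal prices in tie-breaking order. Let $m_i$ be the final size of segment $i$.

Call segment $i$ *exposed* at a date $t>n$ if no segment with a smaller index admits $p_i$. In that case no such segment admits any higher valuation either. Let $U_i$ be the number of dates at which $i$ is exposed. We claim that if $p_i\notin B$ and $p_i\ge1/N$, then
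$$p_i\,\mathbb EU_i\le\frac{4A}c\,\mathbb Em_i,\qquad\text{where }A=2+2\log_2N. \tag{11}$$

Suppose the segment has $m$ members just before an arrival. Rearranging (1) shows that a price $q>p_i$, possibly above $1$, is blocking if and only if
$$\#\{\theta\in X_i:\theta<q\}<(m+1)\,\frac{q-p_i}q .$$
Define the segment's *level* as the least integer $j\ge0$ such that $W_j=[p_i,p_i+2^{-j}]$ contains no blocking price. The level exists because the seed makes the left side at least $1$.

At level $j$, the segment admits every valuation in $W_j$, and
$$1\le\#\{\theta\in X_i:\theta\in W_j\}\le\frac{(m+1)2^{1-j}}{p_i}\le\frac{4m_i2^{-j}}{p_i}. \tag{12}$$
For $j\ge1$, the middle inequality follows from a blocking price in $W_{j-1}\setminus W_j$. For $j=0$ it is trivial. Since $m+1\le N$ and $p_i\ge1/N$, (12) implies $2^j\le2N^2$. So at most $A$ levels are possible.

Let $U_{ij}$ count the dates at which segment $i$ is exposed and has level $j$. Let $Z_{ij}$ count those among them at which the arriving valuation lies in $W_j$. Each of these $Z_{ij}$ consumers joins segment $i$. Just before the last of them arrives, the segment has at least $Z_{ij}$ members in $W_j$, counting the seed. By (12), $Z_{ij}\le4m_i2^{-j}/p_i$.

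Exposure and level are determined before the arrival, so (10) gives
$$\mathbb EZ_{ij}=F(W_j)\,\mathbb EU_{ij}\ge c\,2^{-j}\,\mathbb EU_{ij}.$$
Thus $p_i\mathbb EU_{ij}\le4\mathbb Em_i/c$. Summing over levels proves (11).

**Step 3: exclusion requires exposure.** Put $p_0=0$. Let $\gamma_i=F((p_{i-1},p_i))$ for $i\le n$, and let $\gamma_{n+1}=F((p_n,1])$.

A consumer whose valuation equals a protected price is never excluded. If a consumer in $(p_{i-1},p_i)$ is excluded, then all segments with smaller index refuse her, and so they refuse $p_i$. Segment $i$ is then exposed. The expected total valuation excluded from this gap is thus at most $p_i\gamma_i\mathbb EU_i$, and it is also at most $N\gamma_i$.

Valuations below $1/N$ contribute at most $1/N$ to $\Lambda$. Using (11) and $\sum_im_i\le N$, we obtain
$$\mathbb E[\Lambda\mid\text{seeds}]\le\frac{4A}c\max_i\gamma_i+\sum_{i:\,p_i\in B}\gamma_i+\gamma_{n+1}+\frac1N .$$

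Represent the seeds as $F$-quantiles of $n$ independent uniform variables. Each $\gamma_i$ is at most the corresponding uniform spacing. Therefore $\Pr(\max_i\gamma_i>x)\le(n+1)(1-x)^n$, which gives $\mathbb E\max_i\gamma_i=O(\ln n/n)$.

Given one of the uniform variables, the spacing just below it exceeds $x$ with probability at most $(1-x)^{n-1}$, so its mean is at most $1/n$. Summing over the $n$ seeds gives $\mathbb E\sum_{i:\,p_i\in B}\gamma_i\le F(B)\le6c$. Hence
$$\mathbb E\Lambda=O\Big(\frac{\ln^2N}{cn}+c+\frac{\ln n}n\Big).$$
Taking $c=\ln N/\sqrt n$ proves (ii). The final assertion of the theorem follows from (i), (ii) and $\mathbb E(\pi+u)\le\overline w_F$. ∎
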